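# Sharp query bounds for variational inclusions involving relative strongly monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the query complexity of the inclusion $0\in F(x)+M(x)$ in $\ell_2$, where the Lipschitz operator $F$ is strongly monotone, and $M$ is maximal monotone, relative to a strongly monotone Lipschitz operator $A$. Let $a$ be the condition number of $A$, let $\kappa\ge4$ be that of $F$ relative to $A$, and put $h=\min\{a,\kappa\}$. With the generalized resolvent, relative accuracy $\varepsilon\le1/4$ costs $\Theta(\kappa h\log(1/\varepsilon))$ queries. Hence the resolvent iteration of Xiong and Lan, with a suitable step, has optimal order when $a\ge\kappa$ and $\varepsilon\le1/\kappa$. If $M=0$ and only $A$ and $F$ can be queried, the cost is $\Theta(\kappa h^2\log(1/\varepsilon))$. Finally, for each $a\ge2$ we construct one explicit nonlinear $A$ such that, for all $\kappa\ge56a^2$, a method that knows $A$ completely still needs $\Omega(\kappa a\log(1/\varepsilon))$ queries to $F$. The lower bounds hold for randomized methods with arbitrary local information. No bounds on higher derivatives are assumed.

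**Keywords:** variational inclusion; relative maximal monotone operator; generalized resolvent operator; pair monotonicity; iterative algorithm; complexity lower bound

## 1 Introduction

Many inclusions that are not monotone become tractable when monotonicity is measured against an auxiliary operator $A$. Agarwal and Verma [1] introduced relative $(A,\eta)$-maximal monotone operators for this purpose. Xiong and Lan [2] used the generalized resolvent $(A+\rho M)^{-1}$ to solve general systems of set-valued variational inclusions involving such operators. Closely related ideas underlie the warped resolvents of Bùi and Combettes [3], the monotone pairs of Adly *et al.* [4] and Le *et al.* [5], and the hidden monotone problems treated by D'Orazio *et al.* [6]. Very recently, Le, Mazgouri and Théra [7] proved linear convergence of the forward-backward iteration for strongly monotone pairs, and gave a Tseng-type method for linear $A$.

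On the other hand, lower bounds are well developed for $A=I$. Following Nemirovski and Yudin [8], bounds of order $\kappa\log(1/\varepsilon)$ were obtained for strongly monotone problems with condition number $\kappa$; see [9, 10]. Jang and Ryu [11] showed that higher derivatives do not accelerate the computation of fixed points. These results leave open the cost of a nonlinear $A$ that the method can evaluate, invert or know in advance. We know of no earlier lower bound of order exceeding $\kappa\log(1/\varepsilon)$ in these settings.

Motivated by this question, we consider the following problem in a real Hilbert space $H$: find $x^*\in H$ such that

$$0\in F(x^*)+M(x^*). \tag{1.1}$$

Here $M$ is maximal monotone relative to $A$, and $A,F:H\to H$ satisfy, for positive constants $r,\beta,\mu,\zeta$ and all $x,y\in H$,

$$\begin{aligned}
\langle Ax-Ay,x-y\rangle&\ge r\|x-y\|^2, & \|Ax-Ay\|&\le\beta\|x-y\|,\\
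\langle Fx-Fy,Ax-Ay\rangle&\ge\mu\|x-y\|^2, & \|Fx-Fy\|&\le\zeta\|x-y\|.
\end{aligned} \tag{1.2}$$

We write

$$a=\beta/r,\qquad \kappa=\beta\zeta/\mu,\qquad h=\min\{a,\kappa\}.$$

The following examples relate (1.1) to earlier work.

**Example 1.1** Take $m=1$, $g_1=U_{11}=I$ and $\eta_1(x,y)=x-y$ in [2]. Relative $(c,\mu')$-relaxed cocoercivity gives (1.2) with $\mu=\mu'-c\zeta^2$ whenever this number is positive. Without errors, Algorithm 3.2 of [2] becomes

$$x_{n+1}=(A+\rho M)^{-1}(Ax_n-\rho Fx_n). \tag{1.3}$$

Condition (3.5) of [2] can be met exactly when $\mu>0$ and $a^{-2}+\kappa^{-2}>1$, which forces $h<\sqrt2$. The estimate in [7, Theorem 3.1] removes the second restriction. For $\rho=\mu/\zeta^2$, it shows that each step multiplies $\|Ax_n-Ax^*\|$ by at most $\sqrt{1-\kappa^{-2}}$. Thus (1.3) reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(h/\varepsilon))$ steps.

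**Example 1.2** If $M=0$, then (1.1) is the hidden monotone equation $G(Ax)=0$, where $G=F\circ A^{-1}$ is strongly monotone. The generalized resolvent is $A^{-1}$. When it is unavailable, one can approximate it by an inner loop, in the spirit of [6].

**Example 1.3** If $M=0$ and $A$ is linear and known, then $A^*F$ is strongly monotone and Lipschitz, with condition number at most $\kappa$. Hence $O(\kappa\log(1/\varepsilon))$ evaluations of $F$ suffice, whatever the value of $a$.

It is natural to ask whether (1.3) can always be accelerated to the rate in Example 1.3, and whether the cost of the inner loop in Example 1.2 can be avoided. Both answers are negative. For $H=\ell_2$ and $0<\varepsilon\le1/4$, we prove that the optimal numbers of queries are as follows, up to absolute constants.

| Information available | Range | Number of queries |
|---|---|---|
| Queries to $A$, $F$ and $(A+\rho M)^{-1}$ | $a\ge1$, $\kappa\ge4$ | $\kappa h\log(1/\varepsilon)$ |
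| $M=0$; queries to $A$ and $F$ only | $a\ge1$, $\kappa\ge4$ | $\kappa h^2\log(1/\varepsilon)$ |
| $M=0$; $A$ is the known operator (4.4); queries to $F$ | $a\ge2$, $\kappa\ge56a^2$ | $\kappa a\log(1/\varepsilon)$ |

The upper bounds combine known methods. The new results are the lower bounds in Theorems 4.1 and 4.2.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space.

**Definition 2.1** ([1, 2], with $\eta(x,y)=x-y$) A set-valued operator $M$ on $H$ is *maximal monotone relative to $A$* if $\langle u-v,Ax-Ay\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$, and $(A+\rho M)(H)=H$ for all $\rho>0$.

Dividing $A$ by $\beta$, and $F$ and $M$ by $\zeta$, changes neither the solution nor $a$ and $\kappa$. We therefore use the following normalization.

**Definition 2.2** For $a,\kappa\ge1$, the class $\mathcal P(a,\kappa)$ consists of the pairs $(A,F)$ satisfying (1.2) with $\beta=\zeta=1$, $r=1/a$ and $\mu=1/\kappa$.

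**Definition 2.3** A *query* to an operator at $x$ returns its germ at $x$. A *method with budget* $n\ge1$ makes $n$ queries and returns a point $\hat x$. Each choice may depend on $a$, $\kappa$, the earlier answers and a random seed. The method is *$\varepsilon$-successful* on a class of problems if, for each problem in the class,

$$\|\hat x-x^*\|\le\varepsilon\|x^*\|\quad\text{with probability at least }2/3.$$

**Remark 2.1** A germ determines the value and all existing derivatives at the point. Our upper bounds use values only and are deterministic. We assume that a method is defined for every list of answers, and that its points are random variables whichever continuous operators supply the successive answers.

**Lemma 2.1** *Let $(A,F)\in\mathcal P(a,\kappa)$, and let $M$ be maximal monotone relative to $A$. Then $A$ is bijective, problem* (1.1) *has a unique solution, and*

$$\|x-y\|\le h\|Ax-Ay\|,\qquad \|x-y\|\le\kappa\|Fx-Fy\|. \tag{2.1}$$

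*Proof* The Cauchy-Schwarz inequality and (1.2) give (2.1). The sum of a maximal monotone operator and a strongly monotone Lipschitz operator on $H$ takes each value at exactly one point [12]. In particular, $A$ is bijective. The operator $M\circ A^{-1}$ is monotone and $I+M\circ A^{-1}$ is onto, so $M\circ A^{-1}$ is maximal monotone. The operator $F\circ A^{-1}$ is $h$-Lipschitz and $\kappa^{-1}$-strongly monotone. Their sum therefore has a unique zero. □

In particular, $M=0$ is admissible for every pair in $\mathcal P(a,\kappa)$.

**Lemma 2.2** *If $A,F$ are of class $C^1$ and $(A'(x),F'(x))\in\mathcal P(a,\kappa)$ for every $x$, then $(A,F)\in\mathcal P(a,\kappa)$.*

*Proof* Integration along segments gives both Lipschitz bounds and the strong monotonicity of $A$. Hence $A$ is a $C^1$ diffeomorphism. Put $c(t)=A^{-1}(Ay+t(Ax-Ay))$. Then $A'(c)\dot c=Ax-Ay$, so

$$\langle Fx-Fy,Ax-Ay\rangle=\int_0^1\langle F'(c)\dot c,A'(c)\dot c\rangle\,dt\ge\frac1\kappa\int_0^1\|\dot c\|^2dt\ge\frac{\|x-y\|^2}{\kappa}.\qquad\square$$

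**Lemma 2.3** (Lee and Kim [13]) *Let $G:H\to H$ be monotone and $1$-Lipschitz, with $G\bar y=0$. Given $y_0$, put*

$$w_k=\frac{y_0+k(y_k-Gy_k)}{k+1},\qquad y_{k+1}=\frac{y_0+ky_k}{k+1}-Gw_k.$$

*Then $\|Gy_k\|\le2\|y_0-\bar y\|/k$ for $k\ge1$.*

*Proof* We recall the argument, which is valid in any Hilbert space. For $V_k=\frac{k^2}2\|Gy_k\|^2+k\langle Gy_k,y_k-y_0\rangle$, expansion gives

$$\begin{aligned}V_k-V_{k+1}={}&k(k+1)\langle Gy_{k+1}-Gy_k,y_{k+1}-y_k\rangle\\&+\tfrac{(k+1)^2}2\bigl(\|y_{k+1}-w_k\|^2-\|Gy_{k+1}-Gw_k\|^2\bigr)\ge0.\end{aligned}$$

Thus $V_k\le V_0=0$, and $\frac k2\|Gy_k\|^2\le\langle Gy_k,y_0-y_k\rangle\le\langle Gy_k,y_0-\bar y\rangle$. □

## 3 Iterative algorithm and upper bounds

The following algorithm is the method of Popov [14] and Malitsky and Tam [15], written in the variable $Ax$. We add a relative error test in the manner of Solodov and Svaiter [16].

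**Algorithm 3.1**

Step 1. Set $\rho=1/(6h)$, $N=\lceil12\kappa h\log(1/\varepsilon)\rceil$, $x_0=0$ and $z_0=Ax_0$.

Step 2. For $n=0,\dots,2N-1$, find $x_{n+1}$ and $v_{n+1}\in M(x_{n+1})$ such that

$$\|Ax_{n+1}+\rho v_{n+1}-z_n+\rho Fx_n\|\le\tfrac16\|Ax_{n+1}-Ax_n\|, \tag{3.1}$$

and set $z_{n+1}=z_n-\rho(Fx_{n+1}+v_{n+1})$.

Step 3. Return $\hat x=(x_{N+1}+\dots+x_{2N})/N$.

**Theorem 3.1** *Let $(A,F)\in\mathcal P(a,\kappa)$, let $M$ be maximal monotone relative to $A$, and let $0<\varepsilon\le1/4$. Then Algorithm* 3.1 *gives $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. It can be implemented with*

(i) *$O(\kappa h\log(1/\varepsilon))$ evaluations of $A$, $F$ and $(A+\rho M)^{-1}$;*

(ii) *$O(\kappa h^2\log(1/\varepsilon))$ evaluations of $A$ and $F$ alone, if $M=0$.*

*Proof* Put

$$p_n=\|Ax_n-z_n\|,\qquad s_n=\|Ax_{n+1}-z_n\|,\qquad d_n=\|x_{n+1}-x^*\|,$$

and let $\omega=2\rho/\kappa=1/(3\kappa h)$. By (3.1) and (2.1),

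$$p_{n+1}\le\tfrac16\|Ax_{n+1}-Ax_n\|+\rho\|Fx_{n+1}-Fx_n\|\le\tfrac13(s_n+p_n).$$

Since $-Fx^*\in M(x^*)$, relative monotonicity gives

$$\begin{aligned}\|z_{n+1}-Ax^*\|^2-\|z_n-Ax^*\|^2&=p_{n+1}^2-s_n^2-2\rho\langle Fx_{n+1}+v_{n+1},Ax_{n+1}-Ax^*\rangle\\&\le p_{n+1}^2-s_n^2-\omega d_n^2.\end{aligned}$$

Let $V_n=\|z_n-Ax^*\|^2+p_n^2$. As $2p_{n+1}^2\le\frac49(s_n^2+p_n^2)$ and $\omega\le\frac13$, we obtain

$$V_{n+1}\le V_n-\omega(s_n^2+p_n^2+d_n^2). \tag{3.2}$$

Also $V_n\le2(s_n^2+p_n^2+d_n^2)$ and $V_0\le\|x^*\|^2$. Hence $V_N\le e^{-\omega N/2}V_0\le\varepsilon^2\|x^*\|^2$. Summing (3.2) and using $\omega N\ge1$ yields

$$\|\hat x-x^*\|^2\le\frac1N\sum_{n=N}^{2N-1}d_n^2\le\frac{V_N}{\omega N}\le\varepsilon^2\|x^*\|^2.$$

For (i), take $x_{n+1}=(A+\rho M)^{-1}(z_n-\rho Fx_n)$, and choose $v_{n+1}$ so that the left side of (3.1) vanishes.

For (ii), apply Lemma 2.3 to $Gy=Ay-z_n+\rho Fx_n$, with $y_0=x_n$ and $k=\lceil14h\rceil$. By (2.1), $\|y_0-\bar y\|\le h\|Gy_0\|$. Therefore

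$$7\|Gy_k\|\le\|Gy_0\|\le\|Gy_k\|+\|Ay_k-Ay_0\|,$$

and $x_{n+1}=y_k$ satisfies (3.1). □

## 4 Hard examples and lower bounds

In this section $H$ is separable and infinite-dimensional. The examples hide the solution along a path in a tree, so that each query uncovers only one more vertex. The use of chains that are insensitive to small coordinates comes from Woodworth and Srebro [17] and Carmon *et al.* [18]. Slow variation on a logarithmic scale is a classical device, used for instance in John's spiral [19].

Let $\mathcal T$ be the tree of finite words over $\{1,2,\dots\}$. The children of $u$ are the words $uc$ with $c\ge1$. We realize $H$ as $\ell_2(\mathcal T)$ or as $\ell_2(\mathcal T\cup\{-1,-2,\dots\})$. The *subtree of $u$* consists of $u$ and its descendants, and $\|x\|_u$ is the norm of the restriction of $x$ to it. A *path* is a sequence $u_0=\emptyset,u_1,u_2,\dots$ with $u_{k+1}=u_kc_k$ and $c_k\ge2$. Along a path, $\|x\|_{u_k}$ is nonincreasing.

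A *$\delta$-switch* is a nondecreasing $C^\infty$ function $\theta:[0,\infty)\to[0,1]$ that equals $0$ near $0$, equals $1$ for large arguments, and satisfies $t\theta'(t)\le\delta$. For all $\delta,c>0$, there is one whose derivative has compact support in $(0,c)$. To obtain it, take a smooth step function of $\delta\log t$ and rescale $t$.

**Lemma 4.1** *Fix $\tau>0$ and a method with budget $n$. For $1\le i\le n+1$, let each path $u_0,\dots,u_i$ determine a tuple $O_{u_i}$ of continuous operators to be queried. Suppose that, for every path $u_0,\dots,u_{n+1}$ and $1\le i\le n$, the tuples $O_{u_{n+1}}$ and $O_{u_i}$ have the same germ at every $x$ with $\|x\|_{u_i}<\tau$. Then, for some path, the output on $O_{u_{n+1}}$ satisfies $\|\hat x\|_{u_{n+1}}<\tau$ with probability at least $1/2$.*

*Proof* Suppose that $u_0,\dots,u_{i-1}$ have been chosen. Answer the $j$th query using $O_{u_j}$ for $j<i$. Let $X_i$ be the next query point, or the output if $i=n+1$.

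The subtrees of the children of $u_{i-1}$ are disjoint. Thus $\|X_i\|_{u_{i-1}c}\to0$ as $c\to\infty$, for every seed. We can therefore choose $u_i$ so that $\Pr(\|X_i\|_{u_i}\ge\tau)\le1/(2n+2)$.

With probability at least $1/2$, none of these $n+1$ events occurs. In that case, induction on $i$ shows that the run just described is also the run on $O_{u_{n+1}}$. □

The next lemma reduces the construction of hard problems to the choice of two scalar functions.

**Lemma 4.2** *Let $\alpha,f$ be rational functions with real coefficients. Suppose that their only possible pole in the closed unit disc is a simple pole at $0$, and that $f(q)=0$ for some $q\in(0,1)$. Suppose also that, on the unit circle,*

$$|\alpha|\le1,\qquad|f|\le1,\qquad\operatorname{Re}(f\bar\alpha)\ge2/\kappa,\qquad\operatorname{Re}\alpha\ge2/a, \tag{4.1}$$

*where the last condition may be omitted if $\alpha\equiv1$.*

*Then, for every method with budget $n$ that queries $A$ and $F$, there is a $C^\infty$ pair $(A,F)\in\mathcal P(a,\kappa)$ such that the zero $x^*$ of $F$ satisfies*

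$$\Pr\bigl(\|\hat x-x^*\|>\tfrac12q^{n+1}\|x^*\|\bigr)\ge\tfrac12. \tag{4.2}$$

*If $1/\alpha$ has no pole in the closed unit disc, the same holds for methods that also query $A^{-1}$.*

*Proof* We work in $\ell_2(\mathcal T\cup\{-1,-2,\dots\})$.

*Step 1: a family of linear pairs.* Define $L$ on $\ell_2(\mathbb Z)$ by $(Ly)_j=y_{j+1}$. A real rational function $\varphi$ without poles on the circle defines a real operator $\varphi(L)$ through its Laurent series on the circle. For $\varphi=\alpha,f$, this series has no powers below $-1$. Thus $(\varphi(L)y)_j$ depends only on the $y_l$ with $l\ge j-1$.

For a word $u$ and $j\ge0$, let $e^u_j$ be the basis vector at the prefix of length $j$ of the infinite word $u111\cdots$. For $j<0$, let $e_j^u$ be the basis vector at $j$.

Fix a path $u_0,\dots,u_{n+1}$. For $s=k+t$, where $0\le k\le n$ and $0\le t\le1$, define an isometry $U_s:\ell_2(\mathbb Z)\to H$ by sending the $j$th basis vector to

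$$e_j^{u_k}\quad(j\le k),\qquad\qquad\cos\tfrac{\pi t}2\,e_j^{u_k}+\sin\tfrac{\pi t}2\,e_j^{u_{k+1}}\quad(j>k).$$

These vectors are orthonormal because $c_k\ge2$, and the definitions agree at integer values of $s$. Put

$$\varphi_s=U_s\varphi(L)U_s^*+\varphi(1)(I-U_sU_s^*).$$

By (4.1) and Parseval's identity, $\|\alpha_s\|\le1$, $\|f_s\|\le1$ and $\langle f_sv,\alpha_sv\rangle\ge\frac2\kappa\|v\|^2$. Unless $\alpha\equiv1$, we also have $\langle\alpha_sv,v\rangle\ge\frac2a\|v\|^2$.

We claim that, for $\varphi=\alpha,f$,

$$\|\partial_s\varphi_sx\|\le2\pi\|x\|_{u_k}\qquad\text{on }[k,k+1]. \tag{4.3}$$

Indeed, put $W=\varphi(L)-\varphi(1)I$. Then $\|W\|\le2$ and

$$\partial_s\varphi_s=\dot U_sWU_s^*+U_sW\dot U_s^*.$$

The operator $\dot U_s$ has norm $\pi/2$, and its range is supported in the subtree of $u_k$. So the second term, applied to $x$, has norm at most $\pi\|x\|_{u_k}$. Moreover, $\dot U_s$ annihilates the coordinates $j\le k$. The first term therefore depends only on the coordinates $j\ge k$ of $U_s^*x$, whose joint norm is at most $\|x\|_{u_k}$. This proves (4.3).

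*Step 2: nonlinear pairs.* Put $\tau_{n+1}=q^{n+1}/2$. Working downward, choose numbers $\tau_{n+1}>\tau_n>\dots>\tau_0>0$ and $\delta$-switches $\theta_k$ such that $\theta_k'$ has compact support in $(\tau_k,\tau_{k+1})$. These choices do not depend on the path.

Let $\xi_j=\sqrt{1-q^2}\,q^j$ for $j\ge0$, and $\xi_j=0$ for $j<0$. Then $(f(L)\xi)_j=f(q)\xi_j=0$ for $j\ge1$. Hence $b=U_sf(L)\xi$ depends neither on $s$ nor on the path. For $1\le i\le n+1$, define

$$s_i(x)=\sum_{k<i}\theta_k(\|x\|_{u_k}),\qquad A_ix=\tfrac34\alpha_{s_i(x)}x,\qquad F_ix=\tfrac34\bigl(f_{s_i(x)}x-b\bigr).$$

If $\alpha\equiv1$, take $A_i=I$ instead. These operators depend only on $u_0,\dots,u_i$.

Suppose that $\tau_k<\|x\|_{u_k}<\tau_{k+1}$ for some $k<i$. The subtree norms are nonincreasing and the thresholds increase. Hence, near $x$, all earlier switches equal $1$ and all later ones equal $0$. Thus $s_i=k+\theta_k(\|\cdot\|_{u_k})$ near $x$, and $\|\nabla s_i(x)\|\le\delta/\|x\|_{u_k}$. If there is no such $k$, then $s_i$ is constant near $x$.

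Consequently $A_i$ and $F_i$ are $C^\infty$. By (4.3), their derivatives at $x$ differ in norm by at most $2\pi\delta$ from $\frac34\alpha_{s_i(x)}$ (or $I$) and $\frac34f_{s_i(x)}$, respectively. These linear pairs satisfy the inequalities defining $\mathcal P(a,\kappa)$ with a uniform margin, because $\frac34<1$ and $2(\frac34)^2>1$. For $\delta$ small enough in terms of $a$ and $\kappa$, Lemma 2.2 gives $(A_i,F_i)\in\mathcal P(a,\kappa)$.

*Step 3: the germs.* Put $(A,F)=(A_{n+1},F_{n+1})$ and $\tau=\tau_0/a$. If $\|x\|_{u_i}<\tau_i$, all switches with $k\ge i$ vanish near $x$. Thus $(A,F)=(A_i,F_i)$ near $x$.

Now suppose that $1/\alpha$ has no pole in the closed disc, and let $\|z\|_{u_i}<\tau$. We show that $A^{-1}=A_i^{-1}$ near $z$. This is trivial if $\alpha\equiv1$. Otherwise, put $x=A_i^{-1}z$. Since $A$ and $A_i$ are homeomorphisms, it suffices to prove $\|x\|_{u_i}<\tau_i$.

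If this inequality failed, then $s_i(x)=i$, and so $x=\frac43(1/\alpha)_i\,z$. The operator $(1/\alpha)_i$ has norm at most $a/2$. Since $1/\alpha$ has only nonnegative powers, the restriction of $(1/\alpha)_i\,z$ to the subtree of $u_i$ depends only on the restriction of $z$ to that subtree. Hence $\|x\|_{u_i}\le\frac23a\|z\|_{u_i}<\tau_i$, a contradiction.

*Step 4: the error.* The unit vector $x^*=U_{n+1}\xi$ satisfies $\|x^*\|_{u_k}=q^k>\tau_{n+1}$ for $k\le n+1$. Thus $s_{n+1}(x^*)=n+1$ and $Fx^*=0$. By Lemma 4.1, there is a path for which, with probability at least $1/2$,

$$\|\hat x-x^*\|\ge\|x^*\|_{u_{n+1}}-\|\hat x\|_{u_{n+1}}>q^{n+1}-\tau\ge\tfrac12q^{n+1}.\qquad\square$$

**Theorem 4.1** *Let $H=\ell_2$, $a\ge1$, $\kappa\ge4$ and $0<\varepsilon\le1/4$. Consider a method with budget $n$ that is $\varepsilon$-successful on problem* (1.1) *with $M=0$, for all $C^\infty$ pairs in $\mathcal P(a,\kappa)$.*

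(i) *If it queries $A$, $A^{-1}$ and $F$, then*

$$n+1\ge\frac{\kappa h}{64}\log\frac1{2\varepsilon}.$$

(ii) *If it queries only $A$ and $F$, then*

$$n+1\ge\frac{\kappa h^2}{10^5}\log\frac1{2\varepsilon}.$$

*Proof* By (4.2), success requires $(n+1)\log(1/q)\ge\log(1/(2\varepsilon))$. It remains to find $\alpha$ and $f$ with $q$ close to $1$. Put $\nu=2/\kappa\le1/2$.

First take $\alpha\equiv1$ and $f(w)=\nu+\frac{1-\nu}2(1-w^{-1})$. Lemma 4.2 applies, including its last assertion, and

$$\log(1/q)\le\frac{2\nu}{1-\nu}\le\frac8\kappa.$$

This proves (i) for $h\le8$ and (ii) for $h\le72$.

In the remaining cases we take $\alpha=1/B$ and $f=C/B$. Conditions (4.1) then read

$$|B|\ge1,\qquad|C|\le|B|,\qquad\operatorname{Re}C\ge\nu|B|^2,\qquad\operatorname{Re}B\ge\tfrac2a|B|^2. \tag{$*$}$$

(i) Let $\gamma=h/8\ge1$, and put

$$B=1+\gamma(1-w),\qquad C=\nu+\gamma(1-w^{-1}).$$

For $|w|=1$ and $t=|1-w|^2$, we have

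$$|B|^2=1+\gamma(\gamma+1)t,\qquad|C|^2=\nu^2+\gamma(\gamma+\nu)t,$$

$$\operatorname{Re}B=1+\gamma t/2,\qquad\operatorname{Re}C=\nu+\gamma t/2.$$

Since $\gamma+1\le h/4$, these identities give $(*)$. The polynomial $B=1/\alpha$ has no zero in the closed disc, so Lemma 4.2 applies with queries to $A^{-1}$ allowed. The zero $q=\gamma/(\gamma+\nu)$ of $C$ satisfies $\log(1/q)\le\nu/\gamma=16/(\kappa h)$.

(ii) Let $\gamma=h/72\ge1$. In an auxiliary variable $\sigma$, put

$$P(\sigma)=(1-\sigma^2)\Bigl(\frac12+\frac1\sigma\Bigr),\qquad B=1+\gamma P(\sigma),\qquad C=\nu+\frac\gamma3P(-\sigma).$$

Let $|\sigma|=1$ and $t=|1-\sigma^2|^2$. Since $\sigma^{-1}-\sigma$ is purely imaginary, $\operatorname{Re}P(\pm\sigma)=t/4$. Also $t/4\le|P(\pm\sigma)|^2\le9t/4$. Therefore

$$|C|^2\le1+\frac{\gamma t}2+\frac{\gamma^2t}4\le|B|^2\le1+3\gamma^2t,$$

$$\operatorname{Re}B=1+\gamma t/4,\qquad\operatorname{Re}C=\nu+\gamma t/12.$$

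Since $36\nu\gamma\le1$ and $24\gamma\le a$, conditions $(*)$ follow.

The function $B$ has positive real part on the circle and one simple pole in the disc. By the argument principle, it has exactly one zero there, and this zero is simple. As $B(-1)=1$ and $B(\sigma)\to-\infty$ when $\sigma\uparrow0$, the zero is $-v$ for some $v\in(0,1)$. Likewise, $C(1)=\nu$ and $C(\sigma)\to-\infty$ when $\sigma\downarrow0$, so $C(p)=0$ for some $p\in(0,1)$. The two equations are

$$1=\gamma(1-v^2)\Bigl(\frac1v-\frac12\Bigr),\qquad\nu=\frac\gamma3(1-p^2)\Bigl(\frac1p-\frac12\Bigr).$$

They give $1-v^2\le2/\gamma$ and $1-p^2\le6\nu/\gamma$.

Now regard $\alpha=1/B$ and $f=C/B$ as functions of

$$w=\frac{\sigma+v}{1+v\sigma}.$$

This change of variable preserves the disc and the circle. The poles of $B$ and $C$ at $\sigma=0$ cancel in $f$. Thus the only pole of $\alpha$ or $f$ in the closed disc is at $w=0$, and it is at most simple. Moreover, $f$ vanishes at $q=(p+v)/(1+pv)\in(0,1)$. Because the zeros $-v$ and $p$ lie on opposite sides of the origin, the two small quantities multiply:

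$$1-q^2=\frac{(1-p^2)(1-v^2)}{(1+pv)^2}\le\frac{12\nu}{\gamma^2}\le\frac13.$$

Consequently

$$\log\frac1q\le\frac{1-q^2}{2q^2}\le\frac{9\nu}{\gamma^2}\le\frac{10^5}{\kappa h^2}.\qquad\square$$

**Remark 4.1** Theorems 3.1 and 4.1 give the first two rows of the table. If $a\ge\kappa\ge4$ and $\varepsilon\le1/\kappa$, the lower bound in (i) matches the cost of (1.3) from Example 1.1. In that range, no use of memory, extrapolation, derivatives or randomization improves (1.3) by more than a constant factor. Without the resolvent, the cost in the same range is $\Theta(\kappa^3\log(1/\varepsilon))$, although $F$ has bi-Lipschitz distortion at most $\kappa$.

In the hard cases of Theorem 4.1, the operator $A$ is part of the unknown data. In practice it may be chosen by the user, so we now fix it in advance.

Let $a\ge2$ and $\gamma=a/2$. On $\ell_2(\mathcal T)$, define $(Ty)_u=\sup_cy_{uc}$. This operator is nonexpansive and positively homogeneous, and $T0=0$. Put

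$$J=\bigl(I+\gamma^2(I-T)\bigr)^{-1},\qquad A=\tfrac12\bigl(J+\gamma^{-1}I\bigr). \tag{4.4}$$

Here $Jx$ is the unique fixed point of the contraction $y\mapsto(x+\gamma^2Ty)/(1+\gamma^2)$. The essential property of $A$ is that its increments vary slowly along every path simultaneously.

**Lemma 4.3** *Let $v=x-x'$, $d=Jx-Jx'$ and $w=Ax-Ax'$. Then $\langle v-d,d\rangle\ge0$. For every vertex $u$ and every infinite path,*

$$\|w\|_u\le\|v\|_u,\qquad|w_u|\le\frac{\|v\|}\gamma,\qquad\Bigl(\sum_{k\ge0}(w_{u_{k+1}}-w_{u_k})^2\Bigr)^{1/2}\le\frac{5\|v\|}{2\gamma}. \tag{4.5}$$

*In particular, $A$ is $1$-Lipschitz and $a^{-1}$-strongly monotone.*

*Proof* Put $t=TJx-TJx'$. Then $v=d+\gamma^2(d-t)$ and $\|t\|\le\|d\|$, which gives $\langle v-d,d\rangle\ge0$. Furthermore,

$$\inf_cd_{uc}\le t_u\le\sup_cd_{uc}, \tag{4.6}$$

so $\ell_u:=\sum_cd_{uc}^2-t_u^2\ge0$. Expanding the square gives

$$\|v\|_u^2=\|d\|_u^2+\gamma^2\bigl(\|d\|_u^2-\|t\|_u^2\bigr)+(\gamma^2+\gamma^4)\|d-t\|_u^2.$$

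Here $\|d\|_u^2-\|t\|_u^2$ equals $d_u^2$ plus the sum of $\ell_{u'}$ over the subtree of $u$. Hence

$$\|d\|_u\le\|v\|_u,\qquad|d_u|\le\frac{\|v\|_u}\gamma,\qquad\sum_u\ell_u\le\frac{\|v\|^2}{\gamma^2},\qquad\|d-t\|\le\frac{\|v\|}\gamma. \tag{4.7}$$

Since $w=\frac12(d+v/\gamma)$, the first two bounds in (4.5) follow. So does strong monotonicity, because $\langle d,v\rangle\ge0$.

Let $o_k^2$ be the sum of $d_u^2$ over the children $u\ne u_{k+1}$ of $u_k$, with $o_k\ge0$. All these children, for all $k$, have disjoint subtrees. Thus (4.7) gives $\sum_ko_k^2\le\|v\|^2/\gamma^2$. We now distinguish two cases.

If $|t_{u_k}|\le o_k$, then $d_{u_{k+1}}^2\le\ell_{u_k}$, and hence

$$(d_{u_{k+1}}-t_{u_k})^2\le2\ell_{u_k}+2o_k^2.$$

If $|t_{u_k}|>o_k$, then (4.6) places $t_{u_k}$ between $0$ and $d_{u_{k+1}}$, and hence

$$(d_{u_{k+1}}-t_{u_k})^2\le d_{u_{k+1}}^2-t_{u_k}^2\le\ell_{u_k}.$$

Summing gives $\sum_k(d_{u_{k+1}}-t_{u_k})^2\le4\|v\|^2/\gamma^2$. By the last bound in (4.7), the successive differences of $d$ along the path have $\ell_2$ norm at most $3\|v\|/\gamma$. Those of $v/\gamma$ have norm at most $2\|v\|/\gamma$. This proves the third bound in (4.5). □

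**Theorem 4.2** *Let $a\ge2$, let $A$ be the operator* (4.4)*, and let $\kappa\ge56a^2$ and $0<\varepsilon\le1/4$. Consider a method that may depend on $A$ arbitrarily and makes $n$ queries to $F$. If it is $\varepsilon$-successful on problem* (1.1) *with $M=0$ for every $F$ with $(A,F)\in\mathcal P(a,\kappa)$, then*

$$n+1\ge\frac{\kappa a}{448}\log\frac1{2\varepsilon}.$$

*Proof* Note that $\kappa\ge224\gamma^2$. We build $F$ from a known part and a skew part supported on a path.

*Step 1: the known part.* Put $E=\frac8\kappa(J+\gamma(I-J))$. With the notation of Lemma 4.3, let $\xi=v-d$. Then

$$Ex-Ex'=\tfrac8\kappa(d+\gamma\xi),\qquad 2w=(1+\gamma^{-1})d+\gamma^{-1}\xi.$$

Since $\langle d,\xi\rangle\ge0$ and $\gamma\ge1$,

$$\langle Ex-Ex',w\rangle\ge\frac4\kappa\bigl(\|d\|^2+\|\xi\|^2\bigr)\ge\frac2\kappa\|v\|^2,\qquad\|Ex-Ex'\|\le\frac{8\gamma}\kappa\|v\|\le\frac{\|v\|}{28}. \tag{4.8}$$

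*Step 2: a slowly decaying vector.* Extend a path $u_0,\dots,u_{n+1}$ to an infinite one by repeatedly appending the letter $2$. Let $e_k$ be the basis vector at $u_k$, and put

$$S_kz=z_{u_{k+1}}e_k-z_{u_k}e_{k+1}.$$

Then $S_k$ is skew-adjoint and $\|S_kz\|\le\|z\|_{u_k}$.

For $\lambda>0$, put

$$q=e^{-\lambda},\qquad j=\frac1{1+\gamma^2(1-q)},\qquad x^\circ=\sqrt{1-q^2}\sum_{k\ge0}q^ke_k.$$

We have $Tx^\circ=qx^\circ$, so $Jx^\circ=jx^\circ$. It follows that

$$Ax^\circ=\tfrac12(j+\gamma^{-1})x^\circ,\qquad Ex^\circ=\tfrac8\kappa j\bigl(1+\gamma^3(1-q)\bigr)x^\circ.$$

Choose $\lambda$ such that

$$\frac8\kappa j\bigl(1+\gamma^3(1-q)\bigr)=\frac\gamma{14}(j+\gamma^{-1})\sinh\lambda. \tag{4.9}$$

A root exists because the left side is larger as $\lambda\downarrow0$ and smaller as $\lambda\to\infty$. Since $1-q\le\lambda\le\sinh\lambda$, equation (4.9) gives $\frac8\kappa(1+\gamma^3\lambda)\ge\gamma\lambda/14$. Using $8\gamma^3/\kappa\le\gamma/28$, we obtain

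$$\lambda\le\frac{224}{\kappa\gamma}=\frac{448}{\kappa a}. \tag{4.10}$$

Away from the root of the tree, $\sum_kS_kx^\circ$ coincides with $-2(\sinh\lambda)x^\circ$. By (4.9), the vector

$$b=Ex^\circ+\frac\gamma{14}\sum_{k\ge0}S_kAx^\circ$$

is therefore a multiple of $e_0$. It does not depend on the path.

*Step 3: the operator $F$.* Choose an integer $m\ge n+1$ and then $\delta>0$ such that

$$\frac{\kappa\gamma\,q^m}{14(1-q)}\le\frac{q^{n+1}}8,\qquad\frac{\gamma m\delta}{14}\le\frac1\kappa.$$

Let $\theta$ be a $\delta$-switch equal to $1$ on $[q^m/a,\infty)$. Choose $0<\tau\le q^{n+1}/8$ with $\theta=0$ on $[0,\tau]$. Define

$$\Phi_i(z)=\sum_{k<i}\theta(\|z\|_{u_k})S_kz,\qquad F_ix=Ex+\frac\gamma{14}\Phi_i(Ax)-b,\qquad F=F_m.$$

We check that $(A,F)\in\mathcal P(a,\kappa)$. Integration along the segment from $Ax'$ to $Ax$ gives

$$\Phi_m(Ax)-\Phi_m(Ax')=Y+R,$$

where

$$Y=\sum_{k<m}\vartheta_kS_kw,\qquad\vartheta_k=\int_0^1\theta(\|Ax'+tw\|_{u_k})\,dt.$$

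The remainder $R$ collects the terms containing $\theta'$. Since $t\theta'(t)\le\delta$ and $\|S_kz\|\le\|z\|_{u_k}$, it satisfies $\|R\|\le m\delta\|w\|$.

We have $1\ge\vartheta_0\ge\dots\ge\vartheta_{m-1}\ge0$. Set $\vartheta_{-1}=\vartheta_m=0$, so that $\sum_{k=0}^m|\vartheta_k-\vartheta_{k-1}|\le2$. Writing $w_k=w_{u_k}$ and $w_{-1}=0$, we find, for $0\le k\le m$,

$$Y_{u_k}=\vartheta_k(w_{k+1}-w_k)+\vartheta_{k-1}(w_k-w_{k-1})+(\vartheta_k-\vartheta_{k-1})w_k.$$

All other coordinates of $Y$ vanish. By (4.5), $\|Y\|\le7\|v\|/\gamma$. Also $\langle Y,w\rangle=0$ and $\|w\|\le\|v\|$. Together with (4.8), these facts give

$$\|Fx-Fx'\|\le\Bigl(\frac1{28}+\frac12+\frac1\kappa\Bigr)\|v\|\le\|v\|,\qquad\langle Fx-Fx',w\rangle\ge\frac1\kappa\|v\|^2.$$

*Step 4: the error.* We have $q^k/a\le\|Ax^\circ\|_{u_k}\le q^k$. Hence every switch in $\Phi_m(Ax^\circ)$ equals $1$, and

$$Fx^\circ=-\frac\gamma{14}\sum_{k\ge m}S_kAx^\circ.$$

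By (2.1) and the choice of $m$, the zero $x^*$ of $F$ satisfies $\|x^*-x^\circ\|\le q^{n+1}/8$. In particular, $\|x^*\|\le9/8$.

For $i\le n$, the operator $F_i$ depends only on $u_0,\dots,u_i$. If $\|x\|_{u_i}<\tau$, then (4.5) and $A0=0$ give $\|Ax\|_{u_i}<\tau$, so $F=F_i$ near $x$. Apply Lemma 4.1 with $O_{u_i}=F_i$ for $i\le n$ and $O_{u_{n+1}}=F$. For some path, with probability at least $1/2$,

$$\|\hat x-x^*\|\ge q^{n+1}-\tau-\tfrac18q^{n+1}\ge\tfrac34q^{n+1}>\tfrac12q^{n+1}\|x^*\|.$$

Success therefore requires $(n+1)\lambda\ge\log(1/(2\varepsilon))$, and (4.10) finishes the proof. □

**Remark 4.2** In Theorem 4.2 we have $h=a$, so Theorem 3.1(i) gives the matching upper bound. For $\kappa\ge224$, the choice $a=\sqrt{\kappa/56}$ gives a completely known nonlinear $A$ that costs $\Theta(\kappa^{3/2}\log(1/\varepsilon))$ queries to $F$. By Example 1.3, every known linear $A$ costs $O(\kappa\log(1/\varepsilon))$. We do not know whether a completely known $A$ can force the order $\kappa h\log(1/\varepsilon)$ when $a$ is much larger than $\sqrt\kappa$.

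**Remark 4.3** Problem (1.1) is a special case of the systems in [2]. The lower bounds therefore limit any extension of the results of [2] that covers the class $\mathcal P(a,\kappa)$. The matching upper bounds are proved here for (1.1) only. The lower bounds use infinite dimension and impose no uniform bound on second derivatives, and the hard problem may depend on the method and its budget.
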